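\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{A Short Proof of the Lie Bracket Criterion for Types of Single-input Lower Triangular Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Sun divided smooth single-input lower triangular forms into types by means of least and essential multi-indices. They showed that, for a system locally feedback equivalent to such a form, the type is unique and is determined by iterated Lie brackets with suitably chosen vector fields. This paper gives a short, self-contained proof of that theorem for both classifications. One application of the product rule shows that the brackets depend triangularly on the Taylor coefficients of the system. The same identity gives the invariance of the types under lower triangular coordinate transformations. For the same class of systems, it also gives a test that works with any frame adapted to the associated distributions, so that no partial differential equations have to be solved for auxiliary vector fields. An example illustrates this test.
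\end{abstract}

\begin{IEEEkeywords}
Borel order, feedback equivalence, Lie bracket, lower triangular form, multi-index.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{ecursive} methods of nonlinear control design, such as backstepping \cite{SJK} and adding a power integrator \cite{LQ}, treat each state as the input of the preceding equation. Their natural setting is the lower triangular form
\begin{equation}\label{tri}
\begin{aligned}
\dot x_i&=f_i(x_1,\dots,x_{i+1}),\qquad i=1,\dots,n-1,\\
\dot x_n&=f_n(x)+g_n(x)v,
\end{aligned}
\end{equation}
where the functions are smooth, $g_n(0)\ne0$, and $\partial f_i/\partial x_{i+1}\not\equiv0$. These derivatives may vanish at the origin. One would like to describe how they vanish in a way that does not depend on coordinates.

We first recall the earlier work. If none of the derivatives vanishes at the origin, equivalence to \eqref{tri} is feedback linearizability \cite{JR}. \v{C}elikovsk\'y and Nijmeijer \cite{CN} characterized equivalence to \eqref{tri} in the singular case. Cheng and Lin \cite{CL} and Respondek \cite{R} treated the subclass of $p$-normal forms. Zhang and Sun \cite{ZS} then attached to each $f_i$ a least multi-index and a set of essential multi-indices. They proved that the resulting types are invariant \cite[Thm.~8]{ZS}, and they characterized equivalence to a prescribed type by Lie brackets \cite[Thms.~10 and 11, Cors.~5 and 6]{ZS}. These are the results reproved here, as Theorems~\ref{thm_inv} and~\ref{thm_main}.

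The only earlier proof we know is the one in \cite{ZS}, which has three parts. The generation relation between multi-indices is described by an induction on dimension with two cases \cite[Thm.~1]{ZS}. Invariance is derived from a higher-order chain rule and a separate analysis of products \cite[Lemma~2, Props.~3, 4, and 8]{ZS}. The brackets are handled by a further ordering of multi-indices, a coordinate form for the auxiliary fields, and a nested induction that follows monomials through each bracket \cite[Lemmas~3--5, Prop.~10]{ZS}.

We replace the first part by one explicit substitution with positive coefficients (Lemma~\ref{lem_gen}). We replace the second and third parts together by one triangular expansion (Lemma~\ref{lem_key}). The saving comes from leaving the derivatives of $f_i$ unexpanded until the last step, so that no intermediate Taylor series has to be examined. The proof uses only calculus and the definition of the Lie bracket. The two lemmas also give a brief proof of the characterization of invariant multi-indices \cite[Thm.~7]{ZS}, and a test for the type that does not appear in \cite{ZS} (Corollary~\ref{cor_frame}).

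Some ingredients are borrowed. The definitions are those of \cite{ZS}, and the first-order recursion for one component of a bracket already occurs in the proof of \cite[Prop.~10]{ZS}. The partial order below is, up to reversal, the Borel order of commutative algebra. Its description by sorted factorizations and the use of minimal elements as generators are standard there \cite[Sec.~2]{FMS}; see also \cite{S}. Measuring the vanishing of a function by ordered derivatives along an adapted frame is familiar from privileged coordinates in sub-Riemannian geometry \cite{B,J}.

Section II fixes the setting. Section III proves the two lemmas and the invariance of the types. Section IV proves the bracket criterion, and Section V concludes.

\section{Problem Formulations}

Everything is local at the origin and, unless stated otherwise, real and smooth. Changes of coordinates fix the origin. Consider a system
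\begin{equation}\label{sys}
\dot\xi=F(\xi)+G(\xi)u,\qquad \xi\in\mathbb R^n,\quad u\in\mathbb R,
\end{equation}
with $F(0)=0$ and $G(0)\ne0$. It is \emph{feedback equivalent} to \eqref{tri} if it is carried to \eqref{tri} by a change of coordinates and a feedback
\begin{equation}\label{fb}
x=T(\xi),\qquad u=\varphi(\xi)+\psi(\xi)v,\qquad \psi(0)\ne0 .
\end{equation}
A change of coordinates $y=U(x)$ is \emph{lower triangular} if each $U_k$ depends only on $x_1,\dots,x_k$. This means that its Jacobian is everywhere lower triangular, so its inverse has the same property.

The criterion is expressed through the following distributions \cite[Thm.~9]{ZS}.

\begin{definition}\label{def_D}
Put $D^{n+1}=0$ and $D^n=\hat D^n=\spn\{G\}$. For $l=n-1,\dots,1$, choose a vector field $G^{l+1}\in D^{l+1}\setminus D^{l+2}$ and put
\[
\hat D^l=\hat D^{l+1}+\spn\{[G^{l+1},F]\}.
\]
Let $D^l$ be an involutive distribution of constant rank $n-l+1$ that agrees with $\hat D^l$ on a dense open subset of a neighborhood of the origin.
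\end{definition}

We read $\partial f_i/\partial x_{i+1}\not\equiv0$ in \eqref{tri} as saying that this derivative is nonzero on a dense subset of a neighborhood of the origin. The criterion in \cite{ZS} presupposes that the $D^l$ exist, and this is exactly the condition under which they do (Lemma~\ref{lem_flag} and Remark~\ref{rem_dense}).

The problem is to determine from $F$ and the $D^l$ which type of form \eqref{tri} is equivalent to \eqref{sys}. As in \cite{ZS}, equivalence to \emph{some} form \eqref{tri} is one of the conditions of the criterion. Tests for that condition are given in \cite{CN} and \cite[Thm.~9]{ZS}; they are neither used nor reproved here.

\section{Classifications of Lower Triangular Forms}

Let $\N=\{0,1,\dots\}$, and embed $\N^m$ in $\N^n$ by appending zeros. Write $e_k$ for the $k$th unit vector and $\partial_k=\partial/\partial x_k$. The \emph{proper $m$-multi-indices} are the elements of
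\[
\cA_m=\{\alpha\in\N^m:\alpha_m\ge1\}.
\]
For a function $p$, put
\[
\cI(p)=\{\alpha:\partial^\alpha p(0)\ne0\},\qquad \cI_m(p)=\cI(p)\cap\cA_m .
\]
We write $[y^\beta]q$ for the Taylor coefficient of $y^\beta$ in $q$.

\subsection{Least and Essential Multi-indices}

\begin{definition}[\cite{ZS}]
A multi-index $\alpha$ \emph{generates} $\beta$ if $[y^\beta]V(y)^\alpha\ne0$ for some lower triangular change of coordinates $x=V(y)$. An element of $\cI(p)$ is \emph{essential} if no other element of $\cI(p)$ generates it. The essential elements that lie in $\cA_m$ form the set $\cE_m(p)$. If $\cI_m(p)\ne\emptyset$, its lexicographically least element is denoted by $\cL_m(p)$.
\end{definition}

Put $s_k(\alpha)=\alpha_1+\dots+\alpha_k$, and define a partial order by
\[
\alpha\preceq\beta\iff s_k(\alpha)\le s_k(\beta)\quad\text{for all }k .
\]
The zero multi-index generates only itself. For all other multi-indices, generation is detected by the single lower triangular change of coordinates $x=W(y)$ given by
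\begin{equation}\label{W}
W_k(y)=\exp(y_1+\dots+y_k)-1 .
\end{equation}

\begin{lemma}\label{lem_gen}
For $\alpha\in\cA_m$ and $\beta\in\N^n$, the following are equivalent:

(a) $\alpha$ generates $\beta$;

(b) $\beta\in\N^m$ and $\alpha\preceq\beta$;

(c) $[y^\beta]W^\alpha\ne0$.
\end{lemma}

\begin{IEEEproof}
(a)$\Rightarrow$(b). The product $V^\alpha$ depends only on $y_1,\dots,y_m$. It has $s_k(\alpha)$ factors taken from $V_1,\dots,V_k$, each of which vanishes at $0$ and depends only on $y_1,\dots,y_k$. Hence each of its monomials has degree at least $s_k(\alpha)$ in $y_1,\dots,y_k$.

(b)$\Rightarrow$(c). The Taylor series of $W_k$ consists of all nonconstant monomials in $y_1,\dots,y_k$, with positive coefficients. Nothing can cancel, so it suffices to obtain $y^\beta$ once. Write $W^\alpha=W_{k_1}\cdots W_{k_r}$ and $y^\beta=y_{l_1}\cdots y_{l_d}$ with nondecreasing subscripts. Then $k_r=m$ and $r\le d$. For $t\le r$ we have $s_{k_t}(\beta)\ge s_{k_t}(\alpha)\ge t$, so $l_t\le k_t$. Take $y_{l_t}$ from the $t$th factor for $t<r$, and take $y_{l_r}\cdots y_{l_d}$ from the last factor.

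(c)$\Rightarrow$(a) holds by definition.
\end{IEEEproof}

Let $\Min S$ denote the set of $\preceq$-minimal elements of $S$. By Lemma~\ref{lem_gen}, an element of $\N^m$ that generates an element of $\cA_m$ must itself lie in $\cA_m$. Therefore
\begin{equation}\label{Emin}
\cE_m(p)=\Min\cI_m(p)\qquad\text{for }p=p(x_1,\dots,x_m).
\end{equation}
The proper $m$-multi-indices generated by a set $E\subseteq\cA_m$ form the set
\[
\cG_m(E)=\{\alpha\in\cA_m:\epsilon\preceq\alpha\text{ for some }\epsilon\in E\}.
\]

We need two observations about a set $S\subseteq\cA_m$. First, if $E\subseteq\cA_m$ is an antichain, that is, its elements are pairwise incomparable, then
\begin{equation}\label{sandwich}
\Min S=E\iff E\subseteq S\subseteq\cG_m(E).
\end{equation}
Indeed, a multi-index has finitely many predecessors, so every element of $S$ lies above a minimal one. Conversely, the two inclusions give $\Min S=\Min E=E$.

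Second, if $\alpha\prec\beta$, then $\alpha_k<\beta_k$ at the first position where they differ. So, for $S\ne\emptyset$, the sets $S$ and $\Min S$ have the same lexicographically least element. In particular, $\cL_m(p)$ is the lexicographically least element of the set \eqref{Emin}.

We come to the main step. Put
\[
\Delta^j=\spn\{\partial_j,\dots,\partial_n\},\qquad \Delta^{n+1}=0 .
\]
Call vector fields $Y^1,\dots,Y^m$ \emph{adapted} if $Y^j\in\Delta^j$ and $Y^j(0)\notin\Delta^{j+1}(0)$. In coordinates, this says that $Y^j=\sum_{k\ge j}Y^j_k\partial_k$ with $Y^j_j(0)\ne0$.

\begin{lemma}\label{lem_key}
Let $p=p(x_1,\dots,x_m)$, and let $Y^1,\dots,Y^m$ be adapted. Let $c_1,\dots,c_m,w$ be functions of $x_1,\dots,x_n$ with $w(0)\ne0$. Put $L_jq=Y^j(q)+c_jq$ and, for $\alpha\in\cA_m$,
\[
q_\alpha=L_1^{\alpha_1}\cdots L_{m-1}^{\alpha_{m-1}}L_m^{\alpha_m-1}(w\,\partial_mp).
\]
Then $\Min\{\alpha\in\cA_m:q_\alpha(0)\ne0\}=\cE_m(p)$.
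\end{lemma}

\begin{IEEEproof}
We claim that there are smooth functions $a_{\alpha\beta}$ with
\begin{equation}\label{expansion}
q_\alpha=\sum_{\beta\in\cA_m,\ \beta\preceq\alpha}a_{\alpha\beta}\,\partial^\beta p,
\qquad a_{\alpha\alpha}(0)\ne0 .
\end{equation}
This is clear for $\alpha=e_m$. Now apply the operators one at a time, from right to left. The product rule gives
\begin{equation}\label{product}
L_j(a\,\partial^\beta p)=(L_ja)\,\partial^\beta p+\sum_{k=j}^m aY^j_k\,\partial^{\beta+e_k}p .
\end{equation}
All multi-indices here remain in $\cA_m$. For $\beta\preceq\alpha$ and $k\ge j$ they satisfy
\[
\beta\prec\beta+e_k\preceq\beta+e_j\preceq\alpha+e_j .
\]
The top value $\alpha+e_j$ is reached only when $k=j$ and $\beta=\alpha$. Its coefficient is thus $a_{\alpha\alpha}Y^j_j$, which is nonzero at $0$. This proves \eqref{expansion}.

Evaluate \eqref{expansion} at $0$ and use \eqref{Emin}. If $\alpha\in\cE_m(p)$, exactly one term is nonzero, namely the one with $\beta=\alpha$. If $\alpha\notin\cG_m(\cE_m(p))$, every term is zero. The lemma follows from \eqref{sandwich}.
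\end{IEEEproof}

\subsection{Invariant Multi-indices}

The substitution \eqref{W} also gives a quick proof of \cite[Thm.~7]{ZS}. This subsection is not used later. For a smooth function, a complex change of coordinates is understood to act on its Taylor series.

\begin{theorem}\label{thm_complex}
Let $p$ be smooth or holomorphic, and let $\alpha\in\cI(p)$. Then $\alpha\in\cI(p\circ V)$ for every biholomorphic lower triangular $V$ if and only if $\alpha$ is essential.
\end{theorem}

\begin{IEEEproof}
With $p_\beta=[x^\beta]p$, we have the finite sum
\begin{equation}\label{coef}
[y^\alpha](p\circ V)=\sum\nolimits_\beta p_\beta\,[y^\alpha]V^\beta .
\end{equation}
The proof of (a)$\Rightarrow$(b) in Lemma~\ref{lem_gen} applies to complex $V$ as well, so only those $\beta$ that generate $\alpha$ can contribute.

If $\alpha$ is essential, only $\beta=\alpha$ contributes. To obtain $y^\alpha$ from $V^\alpha$, each factor $V_k$ must supply a linear term $y_l$ with $l\le k$. Comparing the sums of the subscripts forces $l=k$ in every factor. So \eqref{coef} equals $p_\alpha\prod_k(\partial V_k/\partial y_k(0))^{\alpha_k}\ne0$.

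If $\alpha$ is not essential, take $V_k=t_kW_k$. By Lemma~\ref{lem_gen}, \eqref{coef} becomes a polynomial $\sum_\beta p_\beta([y^\alpha]W^\beta)\,t^\beta$ with at least two monomials. Choose a variable in which two of them have different exponents, and give the other variables generic nonzero values. The resulting polynomial in one variable has at least two terms, and hence a nonzero complex root. This gives an invertible $V$ for which \eqref{coef} vanishes.
\end{IEEEproof}

\subsection{Types of Lower Triangular Forms}

\begin{definition}[\cite{ZS}]
The form \eqref{tri} has type $[\alpha^1,\dots,\alpha^{n-1}]$ if $\cL_{i+1}(f_i)=\alpha^i$ for all $i<n$. It has type $[\![E^1,\dots,E^{n-1}]\!]$ if $\cE_{i+1}(f_i)=E^i$ for all $i<n$.
\end{definition}

By \eqref{Emin}, the sets $E^i$ occurring in a type are antichains.

\begin{theorem}\label{thm_inv}
A lower triangular change of coordinates $y=U(x)$ carries \eqref{tri} to a lower triangular form with the same sets $\cE_{i+1}(f_i)$, and with the same $\cL_{i+1}(f_i)$ whenever these are defined.
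\end{theorem}

\begin{IEEEproof}
The input enters only $\dot y_n$, with coefficient $g_n\partial_nU_n$. For $i<n$, the function $\dot y_i=\bar f_i=\sum_{k\le i}(\partial_kU_i)f_k$ depends only on $x_1,\dots,x_{i+1}$, and hence only on $y_1,\dots,y_{i+1}$. The fields $Y^j=\partial/\partial y_j$ are adapted, and
\[
Y^{i+1}(\bar f_i)=w\,\partial_{i+1}f_i,\qquad w=Y^{i+1}_{i+1}\,\partial_iU_i ,
\]
with $w(0)\ne0$. Apply Lemma~\ref{lem_key} with $m=i+1$, $p=f_i$, and $c_j=0$. Here $q_\alpha=\partial^\alpha\bar f_i/\partial y^\alpha$, so $\cE_{i+1}(\bar f_i)=\cE_{i+1}(f_i)$. The lexicographically least elements therefore agree too.
\end{IEEEproof}

\section{Feedback Equivalence}

We first identify the distributions of Definition~\ref{def_D}. The criterion is then a second application of Lemma~\ref{lem_key}.

\subsection{The Distributions of a Lower Triangular Form}

\begin{lemma}\label{lem_flag}
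Suppose that \eqref{fb} carries \eqref{sys} to \eqref{tri}, and work in the coordinates $x$. For $i<n$ and every vector field $Z\in\Delta^{i+1}$,
\begin{equation}\label{first}
[Z,F]\equiv Z_{i+1}\,(\partial_{i+1}f_i)\,\partial_i\pmod{\Delta^{i+1}} .
\end{equation}
The construction in Definition~\ref{def_D} can be carried out, and every way of carrying it out gives $D^l=\Delta^l$ for all $l$.
\end{lemma}

\begin{IEEEproof}
Since $\psi G=g_n\partial_n$, we have $D^n=\Delta^n$, and the feedback alters only the last component of the drift. So $F_k=f_k$ for $k<n$. For $k\le i$ we have $Z_k=0$, and the $k$th component of $[Z,F]$ is $Z(f_k)$. This is $0$ for $k<i$ and $Z_{i+1}\partial_{i+1}f_i$ for $k=i$, which proves \eqref{first}.

By \eqref{first}, the choice $G^{l+1}=\partial_{l+1}$ gives $\hat D^l=\Delta^l$ on the dense open set where all $\partial_{k+1}f_k$ are nonzero. So the construction is possible. For any other choice, suppose inductively that $\hat D^{l+1}\subseteq D^{l+1}=\Delta^{l+1}$. Then \eqref{first} gives $\hat D^l\subseteq\Delta^l$. Hence $D^l\subseteq\Delta^l$ by density and continuity, and the ranks are equal.
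\end{IEEEproof}

\begin{remark}\label{rem_dense}
The last induction does not use the density of $\{\partial_{l+1}f_l\ne0\}$. Together with \eqref{first}, it shows that $\hat D^l\subseteq\Delta^{l+1}$ wherever $\partial_{l+1}f_l=0$. Thus this density is necessary for $D^l$ to exist, and the reading adopted in Section~II loses no generality in the criterion.
\end{remark}

\subsection{Conditions for Equivalence to a Given Type}

Let $X^1,\dots,X^n$ be an \emph{adapted frame}, meaning that $X^l\in D^l$ and $X^l(0)\notin D^{l+1}(0)$. For $i<n$, call a tuple $Y^i=(Y^{i,1},\dots,Y^{i,i+1})$ \emph{admissible} if, for every $j$, we have $Y^{i,j}\in D^j$, $Y^{i,j}(0)\notin D^{j+1}(0)$, and
\begin{equation}\label{adm}
[X^i,Y^{i,j}]\in D^i,\qquad [X^l,Y^{i,j}]\in D^{i+1}\quad(l>i).
\end{equation}
These are the hypotheses of \cite[Thms.~10 and 11]{ZS}. By the product rule, \eqref{adm} says exactly that bracketing with $Y^{i,j}$ preserves both $D^i$ and $D^{i+1}$. If \eqref{sys} is feedback equivalent to \eqref{tri}, admissible tuples exist, since $(\partial_1,\dots,\partial_{i+1})$ is one by Lemma~\ref{lem_flag}. With $\ad_YZ=[Y,Z]$, write
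\[
\ad_{Y^i}^\alpha F=\ad_{Y^{i,1}}^{\alpha_1}\cdots\ad_{Y^{i,i+1}}^{\alpha_{i+1}}F .
\]

\begin{theorem}\label{thm_main}
For $i=1,\dots,n-1$, let $E^i\subseteq\cA_{i+1}$ be an antichain and let $\alpha^i\in\cA_{i+1}$.

(a) System \eqref{sys} is feedback equivalent to a form of type $[\![E^1,\dots,E^{n-1}]\!]$ if and only if it is feedback equivalent to some form \eqref{tri} and, for every $i$,
\begin{align*}
\ad_{Y^i}^\epsilon F(0)&\notin D^{i+1}(0)\quad\text{for }\epsilon\in E^i,\\
\ad_{Y^i}^\zeta F(0)&\in D^{i+1}(0)\quad\text{for }\zeta\in\cA_{i+1}\setminus\cG_{i+1}(E^i).
\end{align*}

(b) System \eqref{sys} is feedback equivalent to a form of type $[\alpha^1,\dots,\alpha^{n-1}]$ if and only if it is feedback equivalent to some form \eqref{tri} and, for every $i$,
\[
\ad_{Y^i}^{\alpha^i}F(0)\notin D^{i+1}(0),\qquad \ad_{Y^i}^\alpha F(0)\in D^{i+1}(0)
\]
for all $\alpha\in\cA_{i+1}$ lexicographically less than $\alpha^i$.

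In both statements the $Y^i$ are arbitrary admissible tuples. The conditions hold for one choice if and only if they hold for all choices. All forms \eqref{tri} that are feedback equivalent to \eqref{sys} have the same types.
\end{theorem}

\begin{IEEEproof}
Both sides of (a) and of (b) imply that \eqref{sys} is feedback equivalent to a form \eqref{tri}. Take any such form and work in its coordinates, so that $D^l=\Delta^l$. Fix $i$ and any admissible $Y^i$, and put
\[
B_i=\{\alpha\in\cA_{i+1}:\ad_{Y^i}^\alpha F(0)\notin D^{i+1}(0)\}.
\]
All congruences below are modulo $D^{i+1}$.

Bracketing with $Y^{i,j}$ preserves $D^i$, so $[Y^{i,j},\partial_i]\equiv c_j\partial_i$ for some function $c_j$. It also preserves $D^{i+1}$, so
\[
Z\equiv q\,\partial_i\quad\Longrightarrow\quad
[Y^{i,j},Z]\equiv\bigl(Y^{i,j}(q)+c_jq\bigr)\partial_i .
\]
For $\alpha\in\cA_{i+1}$, the innermost bracket of $\ad_{Y^i}^\alpha F$ is $[Y^{i,i+1},F]$. By \eqref{first}, it is congruent to $w(\partial_{i+1}f_i)\partial_i$, where $w=Y^{i,i+1}_{i+1}$ is nonzero at $0$. Hence $\ad_{Y^i}^\alpha F\equiv q_\alpha\partial_i$, with $q_\alpha$ as in Lemma~\ref{lem_key} for $m=i+1$ and $p=f_i$. That lemma gives
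\begin{equation}\label{main}
\Min B_i=\cE_{i+1}(f_i).
\end{equation}

The left side of \eqref{main} does not depend on the chosen form, and the right side does not depend on $Y^i$. So neither side depends on either choice. The bracket conditions in (a) say that $E^i\subseteq B_i\subseteq\cG_{i+1}(E^i)$. By \eqref{sandwich} and \eqref{main}, this is equivalent to $\cE_{i+1}(f_i)=E^i$. The bracket conditions in (b) say that $\alpha^i$ is the lexicographically least element of $B_i$, or equivalently of $\Min B_i$. By \eqref{main}, this is equivalent to $\cL_{i+1}(f_i)=\alpha^i$.
\end{IEEEproof}

\begin{remark}
Let $Z^1,\dots,Z^n$ be an adapted frame with $[X^l,Z^k]\in D^l$ for $l>k$. The same inclusion holds for $l\le k$ by involutivity, so $(Z^1,\dots,Z^{i+1})$ is admissible for every $i$. Thus \cite[Cors.~5 and 6]{ZS} are special cases of Theorem~\ref{thm_main}.
\end{remark}

In \cite{ZS}, fields satisfying \eqref{adm} are found by solving partial differential equations. This step can be avoided by taking just one bracket and then differentiating its coefficient.

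\begin{corollary}\label{cor_frame}
Suppose that \eqref{sys} is feedback equivalent to \eqref{tri}, and let $X^1,\dots,X^n$ be any adapted frame. For $i<n$, define the function $h_i$ by
\[
[X^{i+1},F]\equiv h_iX^i\pmod{D^{i+1}} .
\]
For $\gamma\in\N^{i+1}$, let $X^\gamma=(X^1)^{\gamma_1}\cdots(X^{i+1})^{\gamma_{i+1}}$ act on functions. Then
\[
\cE_{i+1}(f_i)=\Min\{\gamma+e_{i+1}:(X^\gamma h_i)(0)\ne0\}.
\]
\end{corollary}

\begin{IEEEproof}
By \eqref{first}, $h_i=w\,\partial_{i+1}f_i$ with $w=X^{i+1}_{i+1}/X^i_i$. Apply Lemma~\ref{lem_key} with $Y^j=X^j$ and $c_j=0$.
\end{IEEEproof}

\begin{example}
Zhang and Sun \cite[Example~8]{ZS} show that \eqref{adm} cannot be dropped from the bracket criterion. They use the system
\[
\dot x_1=x_1^3x_2,\qquad \dot x_2=x_3,\qquad \dot x_3=x_2+v
\]
and the adapted frame
\[
X^1=(1+x_3)\partial_1+(x_2-x_1)\partial_3,\quad X^2=\partial_2,\quad X^3=\partial_3 .
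\]
Here $[X^2,F]=x_1^3\partial_1+\partial_3$ and $[X^1,[X^2,F]](0)=-\partial_1$. The brackets therefore suggest the wrong multi-index $(1,1)$.

Corollary~\ref{cor_frame} gives the right answer with the same frame. We have $h_2=1$ and $h_1=x_1^3/(1+x_3)$. The field $X^2$ annihilates $h_1$, while $(X^1)^kh_1(0)$ equals $0$ for $k<3$ and $6$ for $k=3$. So the type is $[\![\{(3,1)\},\{(0,0,1)\}]\!]$.
\end{example}

\section{Conclusion}

The invariance of the types of Zhang and Sun and their Lie bracket criterion both follow from the expansion \eqref{expansion}, which is an iteration of the product rule \eqref{product}. The substitution \eqref{W} connects this expansion with the original definition of essential multi-indices. For a system feedback equivalent to a lower triangular form, the same argument determines the type from $n-1$ brackets and the derivatives of their coefficients along any adapted frame.

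\end{document}
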